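# Matching Second-Order Bounds for the Sum Capacity of Nondegenerate Gaussian MIMO Broadcast Channels with Heterogeneous Blocklength Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**—We find the exact $\sqrt n$ term of the sum capacity of the real $K$-user Gaussian MIMO broadcast channel, under a nondegeneracy condition on the dual multiple access channel. The result extends to any positive weights, ties included. We assume a per-codeword sum power constraint, a fixed average system error probability, arbitrarily correlated jointly Gaussian noises, and blocklengths in fixed rational ratios. With equal blocklengths, the condition holds for almost every channel, whatever the numbers of users and antennas. With heterogeneous blocklengths, it holds for almost every channel with single-antenna receivers and for every scalar channel with distinct gains. The outer bound is of Sato type, and Marton coding attains it without early decoding. The dispersion matrix is an explicit function of the optimal dual covariances.

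## I. Introduction

A low-latency downlink uses short codes, and its users rarely share one deadline. The normal approximation [1] describes the price of short codes on a single link. Inner bounds of this type are available for Gaussian broadcast channels (GBCs) and dirty paper coding [2]–[4], also with heterogeneous blocklengths [5], [6].

Outer bounds have been harder to obtain. Mross, Lin and Jorswieck [7] adapted Sato's cooperative bound [8] to finite, heterogeneous blocklengths. They paid for changing the noise correlation by doubling the error probability, and a gap to the inner bounds remained. The converses in [9], [10] have the right order $\sqrt n$ but not the right coefficient. The closest earlier result is due to Tan [11], who determined the second-order region of the two-user scalar GBC with unequal gains and equal blocklengths. There the supporting weights are distinct and the boundary is strictly curved.

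This leaves out the case in which Sato's bound matters most, the sum capacity of a multi-antenna downlink. The bound is first-order tight there [12], [13], and the boundary is typically a flat face. The users have equal weights and no degradation order, so the entropy power inequality (EPI) does not separate them. Cooperating receivers can offset bad noise at one user by good noise at another. To our knowledge, it was not known whether a code for separate receivers can imitate this pooling. The analogous face of the Gaussian multiple access channel is listed as open in [15].

Our contributions are the following.

- We prove a second-order outer bound for nondegenerate channels and all positive weights. It shows that pooling is impossible, even when there are more active streams than transmit antennas.
- We match it by Marton coding. This gives the second-order sum capacity of almost every real Gaussian MIMO broadcast channel with equal blocklengths, and the second-order region inside a full-dimensional sum-rate face.
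- For the sum-power model of [7] with distinct gains, we close the gap for every positive weighting of the users. Early decoding is not needed.

Section II sets up the model. Sections III and IV state the outer and inner bounds. Section V draws consequences, and Section VI evaluates two examples. The main proofs are in the Appendix.

## II. Preliminaries and System Model

### A. Notation

Logarithms are natural. Signals are matrices with $n$ columns, with the Frobenius norm and inner product. The law $\mathcal N(T,\Sigma)$ has mean $T$ and independent columns of covariance $\Sigma$. We put
$$[F,F']=\tfrac1n\mathbb E[FF'^{\top}],\qquad \mathsf h(\Sigma)=\tfrac12\ln\det(2\pi e\Sigma),$$
and write $F\simeq F'$ if $\mathbb E\|F-F'\|^2=o(n)$. Conditional divergences are averaged over the conditioning. Finally, $\mathsf C(x)=\frac12\ln(1+x)$, $\mathsf V(x)=\frac{x(x+2)}{2(1+x)^2}$, and $Q$ is the Gaussian tail function.

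### B. System Model

User $k\in\{1,\dots,K\}$ observes
$$Y_k=H_kX+Z_k,\tag{1}$$
where the matrices $H_k\in\mathbb R^{r_k\times t}$ are known and not all zero. The columns of $(Z_1,\dots,Z_K)$ are i.i.d., centered and jointly Gaussian, with cross-covariances $R_{jk}$ and $R_{kk}=I$.

**Definition 1.** An $(n,\mathsf M_1,\dots,\mathsf M_K,\epsilon)$-code, $0<\epsilon<1$, maps independent uniform messages $M=(M_1,\dots,M_K)$ of sizes $\mathsf M_k$ to a codeword with $\|X\|^2\le n\mathsf P$. Its decoders satisfy $\Pr[\phi_k(Y_k)\ne M_k\text{ for some }k]\le\epsilon$.

Heterogeneous blocklengths are a special case. Suppose user $k$ must decode after $\ell_kn$ symbols, where the $\ell_k$ are fixed integers with maximum $\ell$. Stack the $\ell$ successive segments of length $n$ on top of each other. This gives (1) with matrices $[I_{\ell_k}\ 0]\otimes H_k$ and power $\ell\mathsf P$.

### C. The Dual Problem

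Fix weights $\mu_k>0$ with distinct values $\nu_1>\dots>\nu_q$, and put $\nu_{q+1}=0$. We call $\mathcal K_a=\{k:\mu_k=\nu_a\}$ a *class*. The sum rate has a single class. The weighted sum capacity is [12], [14]
$$\mathsf C_\mu=\max\sum_{a=1}^q\frac{\nu_a-\nu_{a+1}}2\ln\det A_a,\qquad A_a=A_{a-1}+\sum_{k\in\mathcal K_a}H_k^\top D_kH_k,\quad A_0=I,\tag{2}$$
where the maximum is over $D_k\succeq0$ with $\sum_k\operatorname{tr}D_k\le\mathsf P$.

Fix a maximizer, and call user $k$ *active* if $D_k\neq0$. By the KKT conditions, the power constraint is tight and there is a $\lambda>0$ such that, for $k\in\mathcal K_a$,
$$\Gamma_a:=\frac1\lambda\sum_{b\ge a}(\nu_b-\nu_{b+1})A_b^{-1},\qquad\Psi_k:=I-H_k\Gamma_aH_k^\top\succeq0,\qquad\Psi_kD_k=0.\tag{3}$$
Put $\Gamma_{q+1}=\Omega_{q+1}=0$ and
$$J_k=\frac{\lambda D_k}{\mu_k},\qquad\Omega_a=\frac{\nu_a}\lambda A_{a-1}^{-1},\qquad\Omega_a'=\frac{\nu_a}\lambda A_a^{-1},\qquad S_a=\Omega_{a+1}-\Gamma_{a+1}.$$
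Then
$$S_a=\Omega_a'-\Gamma_a,\qquad\Omega_a'^{-1}-\Omega_a^{-1}=\sum_{k\in\mathcal K_a}H_k^\top J_kH_k,\qquad\sum_k\mu_k\operatorname{tr}J_k=\lambda\mathsf P,\qquad\operatorname{tr}S_0=\mathsf P.\tag{4}$$
The last identity follows from $\mathsf P=\sum_a\operatorname{tr}[(A_a-A_{a-1})\Gamma_a]$ by summation by parts.

**Definition 2.** Let $\mathcal A_k$ be the range of $H_k^\top D_k$. The channel is *nondegenerate* for $(\mu,\mathsf P)$ if the maximizer in (2) is unique and, within each class, the spaces $\mathcal A_k\otimes\mathcal A_k$ are linearly independent.

Uniqueness implies that, for matrices $J_k'\succeq0$ with $\Psi_kJ_k'=0$,
$$\sum_{k\in\mathcal K_a}H_k^\top(J_k'-J_k)H_k=0\quad\Longrightarrow\quad J_k'=J_k\ \text{ for all }k\in\mathcal K_a.\tag{5}$$
Indeed, taking the trace against $\Gamma_a$ shows that the $J'_k$ use the same power, so they also define a maximizer.

**Proposition 1.** *For given $\mu$, $\mathsf P$ and dimensions, the following channels are nondegenerate:*

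1. *Lebesgue-almost every channel with equal blocklengths.*
2. *Every channel whose $H_k$ have linearly independent row spaces within each class, with any $\ell_k$. This includes distinct weights, and stacked channel matrices of full row rank.*
3. *Almost every channel with single-antenna receivers, and every scalar channel with distinct gains, with any $\ell_k$.*

The proof is in Appendix D.

## III. A Tight Sato-Type Outer Bound

### A. The Virtual Channel

Take independent $\omega_a\sim\mathcal N(0,\Gamma_a-\Gamma_{a+1})$ and $N_k\sim\mathcal N(0,\Psi_k)$, and set
$$\zeta_a=\sum_{b\ge a}\omega_b,\qquad\Xi_a=X+\zeta_a,\qquad Z_k=H_k\zeta_a+N_k\quad(k\in\mathcal K_a).\tag{6}$$
This *virtual channel* has the same marginals as (1). Its noise covariances are $\Sigma_{kk}=I$ and $\Sigma_{jk}=H_j\Gamma_{\max(a,b)}H_k^\top$ for distinct $j\in\mathcal K_a$, $k\in\mathcal K_b$. It combines the least favourable noise of [13] with the channel enhancement of [14].

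A superscript $s\ge0$ means that $\sqrt s$ times an independent copy of all noises has been added. Let $W_a$ be the messages of classes $1,\dots,a$.

**Lemma 1.** *For any distribution of $M$ and any $s\ge0$,*
$$\sum_a\nu_aI(W_a;\Xi_a^s|W_{a-1})\le n\Big(\mathsf C_\mu-\frac{\lambda\mathsf P}2\,\frac s{1+s}\Big).\tag{7}$$
*If the left side is $n\mathsf C_\mu-o(n)$ at $s=0$, then $\frac1nh(\Xi_a|W_{a-1})\to\mathsf h(\Omega_a)$ and $\frac1nh(\Xi_a|W_a)\to\mathsf h(\Omega_a')$ for all $a$.*

This is the known weak converse together with its equality case; see Appendix A.

### B. The Outer Bound

Define the dispersion matrix
$$\mathsf V_{jk}=\delta_{jk}\operatorname{tr}J_k+\operatorname{tr}\!\big[J_j(\tfrac12R_{jk}-\Sigma_{jk})J_kR_{kj}\big].\tag{8}$$
In particular, $\mathsf V_{kk}=\operatorname{tr}(J_k-\frac12J_k^2)$. For a centered Gaussian vector $\mathsf G$ with this covariance, let
$$\beta(\epsilon)=\min\Big\{\sum_k\mu_kc_k:\ \Pr[\mathsf G_k\le c_k\ \forall k]\ge1-\epsilon\Big\}.\tag{9}$$
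Inactive users have $\mathsf G_k=0$ and play no role.

The matrix (8) arises from the functions
$$G_k(z)=\langle b_k,z\rangle-\tfrac12\big(\langle z,J_kz\rangle-n\operatorname{tr}J_k\big),\qquad\text{where}\quad\tfrac1nb_jb_k^\top\to B_{jk}:=\delta_{jk}J_k-J_j\Sigma_{jk}J_k.\tag{10}$$
For deterministic $b_k$ as in (10), the vector $(G_k(Z_k)/\sqrt n)_k$ converges in law to $\mathsf G$ under the actual noise. To see this, rotate the time axis so that all $b_k$ live in the first $\sum_kr_k$ columns, and apply the central limit theorem to the other columns.

Appendix C shows that $B$ is a covariance matrix. Hence $J_k\preceq I$, and $\mathsf V_{kk}>0$ for active $k$. The joint distribution functions of the active coordinates therefore converge uniformly.

**Theorem 1 (Outer Bound).** *If the channel is nondegenerate for $(\mu,\mathsf P)$, then every sequence of codes with error probability at most $\epsilon$ satisfies*
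$$\sum_k\mu_k\ln\mathsf M_k\le n\mathsf C_\mu-\sqrt n\,\beta(\epsilon)+o(\sqrt n).$$

Appendix B contains the proof, which has three main steps.

- Side information of $o(n)$ nats makes the outputs nearly Gaussian. This reduces each class to a sum-rate problem.
- Near equality in Sato's bound forces the receivers' score functions to be orthogonal and to add up to the cooperative score. Their Fisher information matrices must then be the $J_k$, and each score must be affine in the noise.
- We apply (7) at the excess noise level $s=\tau/\sqrt n$. The affine scores bound each user's equivocation at that level by the value of $G_k$ on its own decoding set. The terms of order $\tau\sqrt n$ cancel, and one threshold per user remains.

## IV. Matching Achievability Scheme

The inner bound does not need nondegeneracy. In the next statement, all sets consist of active users.

**Theorem 2 (Inner Bound).** *For any maximizer of (2), there is a submodular function $f$ with*
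$$f(\mathcal K_1\cup\dots\cup\mathcal K_{a-1}\cup\mathcal S)=\tfrac12\ln\det\Big(A_{a-1}+\sum_{k\in\mathcal S}H_k^\top D_kH_k\Big),\qquad\mathcal S\subseteq\mathcal K_a,\tag{11}$$
*and with the following property. If $\Pr[\mathsf G\le c]>1-\epsilon$ and $n$ is large, then error probability $\epsilon$ is achievable whenever inactive users have $\mathsf M_k=1$ and*
$$\sum_{k\in\mathcal S}(\ln\mathsf M_k+\sqrt n\,c_k)\le nf(\mathcal S)\quad\text{for all }\mathcal S.\tag{12}$$

The proof, in Appendix C, uses Marton coding [16]. Each receiver decodes only its own auxiliary codeword.

**Corollary 1.** *For a nondegenerate channel,*
$$\max\sum_k\mu_k\ln\mathsf M_k=n\mathsf C_\mu-\sqrt n\,\beta(\epsilon)+o(\sqrt n).\tag{13}$$
*Suppose also that all weights are one and all users are active. Let $\sum_k\mathsf R_k=\mathsf C_\mu$, with $\sum_{\mathcal S}\mathsf R_k<f(\mathcal S)$ for every proper nonempty $\mathcal S$. Then $\ln\mathsf M_k=n\mathsf R_k+\sqrt n\,\mathsf L_k+o(\sqrt n)$ is achievable if $\sum_k\mathsf L_k<-\beta(\epsilon)$, and is not achievable if $\sum_k\mathsf L_k>-\beta(\epsilon)$.*

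*Proof.* Increase the active coordinates of a minimizer in (9) by any $\alpha>0$. The probability then exceeds $1-\epsilon$, because $\max_k(\mathsf G_k-c_k)$ over active $k$ has connected support.

Number the active users by decreasing weight, and take
$$\ln\mathsf M_k=n\big(f(\{1,\dots,k\})-f(\{1,\dots,k-1\})\big)-\sqrt n\,c_k,$$
rounding $\mathsf M_k$ down. Submodularity gives (12), and (11) gives the weighted sum. Letting $\alpha\to0$ and using Theorem 1 proves (13). For the second claim, only the total sum in (12) is binding. ∎

## V. Properties of the Second-Order Limit

### A. Same Marginals and Cooperation

**Corollary 2.** *Let the channel be nondegenerate.*

1. *Among all Gaussian noise correlations $R$, the virtual channel $R=\Sigma$ has the largest back-off $\beta(\epsilon)$.*
2. *For the sum rate with at least two active users and $\epsilon<1/2$, every $R$ satisfies*
$$\beta(\epsilon)>\sqrt{\mathsf V_{\rm c}}\,Q^{-1}(\epsilon),$$
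*where $\mathsf V_{\rm c}=\frac12\operatorname{tr}(I-A_1^{-2})$ is the dispersion of the cooperative channel $X\to\Xi_1$.*

*Proof.* For $j\ne k$,
$$2\mathsf V_{jk}=\|J_j^{1/2}(R_{jk}-\Sigma_{jk})J_k^{1/2}\|^2-\|J_j^{1/2}\Sigma_{jk}J_k^{1/2}\|^2 .$$
So $R=\Sigma$ minimizes every off-diagonal entry, and the diagonal does not depend on $R$. Slepian's inequality [17] gives the first claim.

The orthant in (9) lies in a half-space, so $\beta(\epsilon)\ge(\sum_{j,k}\mathsf V_{jk})^{1/2}Q^{-1}(\epsilon)$. By (4), this sum equals $\mathsf V_{\rm c}$ at $R=\Sigma$. Equality in the second claim would therefore require $\mathsf V_{jk}\le0$ for all $j\ne k$. It would also require the orthant to fill the half-space on the support of $\mathsf G$. That makes all active $\mathsf G_k$ positive multiples of one variable, a contradiction. ∎

The first claim extends an observation of Tan [11] for two scalar users. The second shows that the cooperative bound stays loose even if the factor two of [7] is removed.

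### B. Two Users with Heterogeneous Blocklengths

Take the model of [7], with power gains $h_2>h_1>0$, rational $p=n_2/n_1\in(0,1)$ and $\bar p=1-p$. By Proposition 1, (13) holds for all positive weights.

For equal weights, (3) is solved by water-filling. The first $n_2$ symbols go to user 2 with power $\mathsf P_{\rm I}=1/\lambda-1/h_2$. The others go to user 1 with power $\mathsf P_{\rm II}=(1/\lambda-1/h_1)^+$, where $p\mathsf P_{\rm I}+\bar p\mathsf P_{\rm II}=\mathsf P$. Here $\mathsf V_{12}=0$, so for every noise correlation
$$\begin{aligned}\max\ln(\mathsf M_1\mathsf M_2)={}&n_1\big[p\,\mathsf C(h_2\mathsf P_{\rm I})+\bar p\,\mathsf C(h_1\mathsf P_{\rm II})\big]\\&-\min\Big[\sqrt{n_2\mathsf V(h_2\mathsf P_{\rm I})}\,Q^{-1}(\epsilon_2)+\sqrt{(n_1-n_2)\mathsf V(h_1\mathsf P_{\rm II})}\,Q^{-1}(\epsilon_1)\Big]+o(\sqrt{n_1}).\end{aligned}\tag{14}$$
The minimum is over $(1-\epsilon_1)(1-\epsilon_2)=1-\epsilon$. If $\mathsf P_{\rm II}=0$, its second term is absent and $\epsilon_2=\epsilon$. Thus two separate point-to-point codes attain the second-order sum capacity.

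## VI. Numerical Results

Take $h_1=1$, $h_2=10$, $\mathsf P=10$, $p=0.9$ and $\epsilon=2\cdot10^{-6}$, as in [7]. In nats, the two leading terms of (14) are approximately $2.197n_1-4.22\sqrt{n_1}$. Those of the outer bound in [7] are $2.201n_1-3.13\sqrt{n_1}$.

Next, take two transmit antennas and three users whose channel vectors are unit vectors at angles of $120^\circ$. Let $\mathsf P=6$, and let the noises be independent. The sum capacity is $\ln4$, with $J_k=1/2$, $\mathsf V_{kk}=3/8$ and $\mathsf V_{\rm c}=15/16$. At $\epsilon=10^{-3}$, the exact back-off is $6.25\sqrt n$, about twice the cooperative value $2.99\sqrt n$.

## VII. Conclusion

For nondegenerate channels, we have determined the weighted sum capacity up to $o(\sqrt n)$, including the sum capacity and other tied weights. The same marginal property is needed only inside an entropy inequality, where it costs nothing. We do not cover degenerate channels, such as the sum rate of two identical receivers, nor other error criteria or the third-order term.

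## Appendix

### A. Proof of Lemma 1

Put
$$x_a=\tfrac2t\big(\tfrac1nh(\Xi_a|W_{a-1})-\mathsf h(\Omega_a)\big),\qquad y_a=\tfrac2t\big(\tfrac1nh(\Xi_a|W_a)-\mathsf h(\Omega_a')\big).$$
Then $y_q=0$, and at $s=0$ the left side of (7) is $n\mathsf C_\mu+\frac{nt}2\sum_a\nu_a(x_a-y_a)$.

For $a<q$, let $\vartheta=\nu_{a+1}/\nu_a$. Then $\Omega_{a+1}=\vartheta\Omega_a'$, and $\omega_a$ has covariance $(1-\vartheta)\Omega_a'$. The conditional EPI [18] gives
$$y_a\ge\ln(\vartheta e^{x_{a+1}}+1-\vartheta)\ge\vartheta x_{a+1}.$$
The maximum entropy bound and (4) give $t\nu_1x_1\le\lambda(\mathbb E\|X\|^2/n-\mathsf P)$. Summing these bounds, applied to $X/\sqrt{1+s}$, yields (7).

The function $\ln(\vartheta e^x+1-\vartheta)-\vartheta x$ is convex and vanishes only at zero. Near equality therefore forces all $x_a,y_a\to0$. ∎

### B. Proof of Theorem 1

#### 1) Standard facts

Let $F^s$ be a function of $M$ plus Gaussian noise of covariance $\Sigma_0+sI$, with independent increments in $s$. Let $(M,V)$ be independent of the noise. Put $\varrho^s=\nabla\ln p(F^s|V)$ and $g(s)=h(F^s|V)/n$.

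By the identities of Tweedie and de Bruijn, $-\Sigma_0\varrho^0$ is the conditional mean of the noise given $(F^0,V)$, and for $s\ge0$
$$\mathbb E[\varrho^0|F^s,V]=\varrho^s,\qquad\mathbb E[F^0|F^s,V]=F^s+s\varrho^s,\qquad g'(s)=\tfrac1{2n}\mathbb E\|\varrho^s\|^2.$$
Thus $g$ is concave, and $\mathbb E\|\varrho^s-\varrho^0\|^2=2n(g'(0)-g'(s))$. Also $[\varrho^0,F^0-T]=-I$ for $V$-measurable $T$. We use three further facts.

**(F1)** Suppose $g(s)-g(0)$ converges near $0$ to a function $\bar g$ that is differentiable at $0$. By concavity, $g'(s_n)\to\bar g'(0)$ whenever $s_n\to0$. Adjoining to $V$ a binary variable, jointly with $(M,V)$ independent of the noise, does not change $\bar g$. By Pythagoras' theorem, the new score is then $\simeq\varrho^0$.

**(F2)** For $V$-measurable $T$, we have $h(F|V)\le n\mathsf h([F-T,F-T])$. So if $h(F|V)/n\to\mathsf h(\tau I_t)$ and $\mathbb E\|F-T\|^2\le nt\tau+o(n)$, then $[F-T,F-T]\to\tau I_t$. If $[F-T,F-T]\to\Omega\succ0$, then
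$$D(P_{F|V}\|\mathcal N(T,\Omega))=n\mathsf h(\Omega)-h(F|V)+o(n).$$

**(F3)** If $\pi$ has mean $\bar\pi$ and $\Omega\preceq sI$, then $\|\bar\pi-T\|^2\le2sD(\pi\|\mathcal N(T,\Omega))$.

#### 2) Expurgation

Write $\beta=\beta(\epsilon)$, and suppose the theorem fails. Then for some $\alpha>0$ and infinitely many $n$, there are codes with
$$\sum_k\mu_k\ln\mathsf M_k\ge n\mathsf C_\mu-\sqrt n(\beta-2\alpha).\tag{15}$$
We pass to subsequences freely. By compactness,
$$\pi_0:=\sup\Big\{\Pr[\mathsf G\le c]:\sum_k\mu_kc_k\le\beta-\alpha\Big\}<1-\epsilon.$$
Fix $\eta>0$ with $\pi_0+(K+2)\eta<1-\epsilon$.

Discard the message tuples whose success probability is below $2\eta$, and let $M$ be uniform on the rest. The average success probability is still at least $1-\epsilon$, and $\Pr[M=m]=O(1/\prod_k\mathsf M_k)$. Each set
$$\mathcal Z_k=\{z:\phi_k(H_kX+z)=M_k\}$$
has standard Gaussian measure $\gamma(\mathcal Z_k)\ge2\eta$. This property involves only marginals, so until part 6 we use the noises (6).

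We have $H(W_a|W_{a-1})\ge\sum_{k\in\mathcal K_a}\ln\mathsf M_k-O(1)$. Since $Y_k^s$ is a noisy function of $\Xi_a^s$,
$$\sum_k\mu_k\ln\mathsf M_k\le\sum_a\nu_a\Big(I(W_a;\Xi_a^s|W_{a-1})+\sum_{k\in\mathcal K_a}H(M_k|Y_k^s,W_{a-1})\Big)+O(1).\tag{16}$$
This remains true after conditioning on any event that is independent of the noises and has probability bounded away from zero.

The next step follows [10]. For independent standard Gaussian $Z,Z'$, Borell's reverse hypercontractivity [19] states that
$$\mathbb E\ln\Pr[\sqrt{1-s}\,Z+\sqrt sZ'\in\mathcal Z\,|\,Z]\ge s^{-1}\ln\gamma(\mathcal Z).$$
Let $Y_k^{-s}$ have noise covariance $(1-s)I$. Adding noise of variance $s$ and then decoding defines a conditional distribution on messages, so $H(M_k|Y_k^{-s})\le s^{-1}\ln(1/\eta)$. Also $I(M_k;Y_k^{-s}|Y_k)\le-\frac{nr_k}2\ln(1-s)$. Taking $s=n^{-1/2}$ gives
$$H(M_k|Y_k)=O(\sqrt n).\tag{17}$$
By (15)–(17), the equality case of Lemma 1 applies.

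#### 3) Gaussian centers

A noisy auxiliary observation plays a similar role in [11]. The construction below uses the equality case of Stam's inequality [18].

**Lemma 2.** *There are $T_0=0,T_1,\dots,T_q=X$, with $(M,T)$ independent of the noises, such that $\mathcal U_a=(W_a,T_0,\dots,T_a)$ satisfies*
$$I(M;\mathcal U_a|W_a)=o(n),\qquad[X-T_a,X-T_a]\to S_a,\qquad\tfrac1nh(X+\Gamma^{1/2}Z\,|\,\mathcal U_a)\to\mathsf h(S_a+\Gamma).$$
*Here $Z$ is standard Gaussian, and $\Gamma$ is any positive definite matrix with $\Gamma\succeq\Gamma_{a+1}$.*

*Proof.* The case $a=q$ is trivial. For $0<a<q$, change coordinates so that $A_a^{-1}/\lambda=I$. For $\tau\in[\nu_{a+1},\nu_a]$, let $\Xi(\tau)$ be $\Xi_{a+1}$ plus a Brownian motion at time $\tau-\nu_{a+1}$.

By the EPI, the entropy power of $\Xi(\tau)$ given $W_a$, minus $\tau$, is nondecreasing in $\tau$. By Lemma 1 it tends to zero at both ends, and hence everywhere. Fix interior points $\tau_1<\tau_2$, and let $\varrho_i$ be the score of $\Xi(\tau_i)$ given $W_a$. By (F1), $\frac1n\mathbb E\|\varrho_i\|^2\to t/\tau_i$.

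Put $u_i=\Xi(\tau_i)+\tau_i\varrho_i$ and $\omega=\Xi(\tau_2)-\Xi(\tau_1)$. Since $\mathbb E[\tau_1\varrho_1-\omega\,|\,\Xi(\tau_2),W_a]=\tau_2\varrho_2$,
$$\mathbb E\|u_1-u_2\|^2=\tau_1^2\mathbb E\|\varrho_1\|^2+nt(\tau_2-\tau_1)-\tau_2^2\mathbb E\|\varrho_2\|^2=o(n).$$
Given $M$, the $u_i$ are functions of two Gaussian noises whose largest canonical correlation is a constant below one. By Gebelein's theorem [20], this constant bounds the correlation of any functions of them. Hence $u_1\simeq u_2\simeq u:=\mathbb E[u_1|M]$.

Let $T_a$ be $u$ plus fresh Gaussian noise of variance $\varepsilon_n$. Choose $\varepsilon_n\to0$ so slowly that
$$I(M;T_a|\Xi(\tau_i),W_a)\le\frac{\mathbb E\|u-u_i\|^2}{2\varepsilon_n}=o(n),\qquad i=1,2.$$
Conditioning on $T_a$ then lowers both entropies by $I(M;T_a|W_a)+o(n)$. So the entropy powers given $(W_a,T_a)$ are $\kappa_n\tau_i+o(1)$, where $\kappa_n=e^{-2I(M;T_a|W_a)/(nt)}\le1$. The EPI between $\tau_1$ and $\tau_2$ forces $\kappa_n\to1$.

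The $T_b$ are independent given $M$, so $I(M;\mathcal U_a|W_a)\le\sum_{b\le a}I(M;T_b|W_b)=o(n)$. Next, $\Xi(\tau_1)-T_a\simeq-\tau_1\varrho_1$, and (F2) gives the covariance claim. For $a=0$, apply (F2) to $\Xi_1$ instead.

Finally, by Lemma 1 and (F2), the divergence of $\Xi_{a+1}$ given $\mathcal U_a$ from $\mathcal N(T_a,\Omega_{a+1})$ is $o(n)$. Data processing extends this to all $\Gamma\succeq\Gamma_{a+1}$. ∎

#### 4) The scores are affine

For $k\in\mathcal K_a$, put $\Theta_k=H_kS_{a-1}H_k^\top+I$, and let $\varrho_k^s=\nabla\ln p(Y_k^s|\mathcal U_{a-1},M_k)$. Define
$$g_k(s)=\tfrac1nh(Y_k^s|\mathcal U_{a-1},M_k),\qquad\theta_k^s=\varrho_k^s+(\Theta_k+sI)^{-1}(Y_k^s-H_kT_{a-1}).$$
We omit the superscript when $s=0$. Let $\Pi_k$ project onto the range of $J_k$.

**Lemma 3.** *Each $g_k$ satisfies the hypothesis of (F1). There are functions $b_k=\Pi_kb_k$ of $(M,T)$ such that*
$$\theta_k\simeq b_k-J_kZ_k,\qquad\tfrac1nb_jb_k^\top\to B_{jk}\ \text{ in }L^1.$$

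*Proof.* Fix a class. Write $\mathcal K,\Gamma,\Xi,\zeta$ for its objects, and put $\mathcal U=\mathcal U_{a-1}$ and $\bar T=T_{a-1}$.

*Step 1: Differentiability.* For $\Gamma'$ near $\Gamma$, let $\Xi'$ be $X$ plus noise of covariance $\Gamma'$. Put
$$d(\Gamma')=D(P_{\Xi'|\mathcal U}\|\mathcal N(\bar T,S_{a-1}+\Gamma')),\qquad\psi(\Gamma')=\mathsf h(S_{a-1}+\Gamma')-\mathsf h(S_a+\Gamma').$$
Lemma 2 and (F2) give $I(M_{\mathcal K};\Xi'|\mathcal U)+d(\Gamma')=n\psi(\Gamma')+o(n)$. They also give $d(\Gamma')=o(n)$ if $\Gamma'\succeq\Gamma$. Subtract the case $\Gamma'=\Gamma$ and use (17) and (4). For $\Gamma'=\Gamma+\Delta$,
$$\lim_n\frac{H(M_{\mathcal K}|\Xi',\mathcal U)-d(\Gamma')}n=\frac12\sum_{j\in\mathcal K}\operatorname{tr}(J_jH_j\Delta H_j^\top)+O(\|\Delta\|^2).\tag{18}$$

Let $d_k(s)=D(P_{Y_k^s|\mathcal U}\|\mathcal N(H_k\bar T,\Theta_k+sI))$. For $s\ge0$, data processing gives $d_k(s)\le d(\Gamma)=o(n)$. The $g_k$ are concave and uniformly Lipschitz near zero. So, along a subsequence, $g_k(s)-g_k(0)$ has a concave limit. This limit is $\mathsf h(\Theta_k+sI)-\mathsf h(\Theta_k)+\chi_k(s)$, where
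$$\chi_k(s)=\lim_n\tfrac1n\big(H(M_k|Y_k^s,\mathcal U)-d_k(s)\big).$$
In particular, $\chi_k'(0+)\le\chi_k'(0-)$. Taking $\Delta=s\Gamma$ with $s>0$ in (18) gives
$$\sum_{k\in\mathcal K}\chi_k'(0+)\ge\frac12\sum_{k\in\mathcal K}\operatorname{tr}J_k.\tag{19}$$

For the opposite bound, fix $k$. Minimize $\sum_j\operatorname{tr}(J_jH_j\Delta H_j^\top)$ over symmetric $\Delta$, subject to $H_j\Delta H_j^\top\succeq\delta_{jk}I$ as quadratic forms on $\ker\Psi_j$, for all $j\in\mathcal K$. This semidefinite program is strictly feasible at $\Delta=2\Gamma$. Its dual maximizes $\operatorname{tr}J_k'$ over the matrices in the premise of (5). Its value is therefore $\operatorname{tr}J_k$.

Take a strictly feasible $\Delta$ within $\varepsilon$ of this value, and put $\Gamma'=\Gamma-s\Delta$. For small $s>0$, we have $H_j\Gamma'H_j^\top\preceq(1-s\delta_{jk})I$ for all $j\in\mathcal K$. Thus $Y_k^{-s}$ and all other $Y_j$ of the class can be simulated from $\Xi'$. It follows that $H(M_{\mathcal K}|\Xi',\mathcal U)=o(n)$ and $d_k(-s)\le d(\Gamma')$. By (18),
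$$-\chi_k(-s)\le\tfrac s2(\operatorname{tr}J_k+\varepsilon)+O(s^2).$$
Hence $\chi_k'(0-)\le\frac12\operatorname{tr}J_k$. Together with (19), this shows that $\chi_k'(0)$ exists and equals $\frac12\operatorname{tr}J_k$. So (F1) applies, and
$$\tfrac1n\mathbb E\|\theta_k\|^2=2g_k'(0)-\operatorname{tr}\Theta_k^{-1}+o(1)\to\operatorname{tr}J_k,\qquad\lim_{s\downarrow0}\limsup_n\tfrac1n\mathbb E\|\theta_k^s-\theta_k\|^2=0.\tag{20}$$

*Step 2: Orthogonality.* Fix $k\in\mathcal K$ and a small $s>0$. Let $\mathcal F$ consist of $\mathcal U$, $M_{\mathcal K\setminus\{k\}}$, $\Xi^s$, all $N_j^s$, and all $\omega_b^s$ with $b<a$. By the chain rule,
$$I(M_k;\mathcal F|Y_k^s,\mathcal U)\le\sum_{j\in\mathcal K}H(M_j|Y_j^s,\mathcal U)-H(M_{\mathcal K}|\Xi^s,\mathcal U).$$
By Step 1 and (18), the right side divided by $n$ has a limit that is $o(s)$.

Let $E$ be any event determined by $(M,T)$; it may depend on $n$. Draw $\tilde Y$ from $P_{Y_k|Y_k^s,\mathcal U,M_k}$, conditionally independently of everything else. Compare its law given $(\mathcal F,1_E)$ with the posterior of $Y_k$ given $Y_k^s$ under the prior $\mathcal N(H_k\bar T,\Theta_k)$. The divergence is at most
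$$I(M_k;\mathcal F|Y_k^s,\mathcal U)+\ln2+d_k(0).$$
The Gaussian posterior has covariance at most $sI$, and the two means differ by $s\,\mathbb E[\theta_k^s|\mathcal F,1_E]$. By (F3),
$$\lim_{s\downarrow0}\limsup_n\tfrac1n\mathbb E\big\|\mathbb E[\theta_k^s|\mathcal F,1_E]\big\|^2=0.$$

The variables $\Xi^s-\bar T$ and $N_k^s$ are $\mathcal F$-measurable. So is $\theta_j^s$ for every $j\ne k$ in the classes $1,\dots,a$. Using (20) for those classes, we obtain
$$[1_E\theta_k,\Xi-\bar T]\to0,\qquad[1_E\theta_k,N_k]\to0,\qquad[1_E\theta_k,\theta_j]\to0.\tag{21}$$
Moreover, (F1) gives $\varrho_k\simeq-\mathbb E[Z_k|Y_k,\mathcal U,M_k,1_E]$. Since $Y_k-H_k\bar T=H_k(\Xi-\bar T)+N_k$, this and (21) yield
$$[1_E\theta_k,\theta_k+Z_k]\to0.\tag{22}$$

*Step 3: The scores add up.* Pass to a subsequence on which $[\theta_k,\theta_k]\to\hat J_k$. Then $\operatorname{tr}\hat J_k=\operatorname{tr}J_k$ by (20), and $[\theta_k,Z_k]\to-\hat J_k$ by (22). The variable $\theta_k$ is a function of $(M,T,Z_k)$, and
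$$\mathbb E[N_k|M,T,Z_k]=\Psi_kZ_k,\qquad\mathbb E[\zeta|M,T,Z_k]=\Gamma H_k^\top Z_k.$$
Hence $[\theta_k,\zeta]\to-\hat J_kH_k\Gamma$, and (21) gives $\hat J_k\Psi_k=0$.

Let $\varrho$ be the score of $\Xi$ given $\mathcal U_a$. Lemma 2 and (F1) give $\frac1n\mathbb E\|\varrho\|^2\to\operatorname{tr}\Omega_a'^{-1}$. Expanding the square then shows that $\varrho\simeq-\Omega_a'^{-1}(\Xi-T_a)$. Define
$$\sigma=\Omega_a^{-1}(\Xi-\bar T)-\Omega_a'^{-1}(\Xi-T_a)\simeq\Omega_a^{-1}(\Xi-\bar T)+\varrho.$$
Then $[\sigma,\sigma]\to\Omega_a'^{-1}-\Omega_a^{-1}=\sum_kH_k^\top J_kH_k$.

Since $\theta_k$ is also a function of $(\Xi,\mathcal U_a,N_k)$, we have $[\theta_k,\varrho]=-[\theta_k,\zeta]\Gamma^{-1}$. With (21), this gives $[\theta_k,\sigma]\to\hat J_kH_k$. The residual $\sigma'=\sigma-\sum_{k\in\mathcal K}H_k^\top\theta_k$ therefore satisfies
$$[\sigma',\sigma']\to\sum_{k\in\mathcal K}H_k^\top(J_k-\hat J_k)H_k.$$
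This limit is positive semidefinite, and its trace against $\Gamma\succ0$ is $\sum_k(\operatorname{tr}J_k-\operatorname{tr}\hat J_k)=0$. So it vanishes. Thus $\sigma'\simeq0$, and (5) gives $\hat J_k=J_k$.

*Step 4: Each score is affine.* Put $e_k=\theta_k-\mathbb E[\theta_k|M,T]+J_kZ_k$. Since $\sigma-\mathbb E[\sigma|M,T]=-\sum_kH_k^\top J_kZ_k$, Step 3 gives
$$\sum_kH_k^\top e_k\simeq0,\qquad(I-\Pi_k)e_k\simeq0.$$
Write $Z_k=O_k\xi$, where $\xi$ is standard Gaussian and $O_k=[H_k\Gamma^{1/2},0,\dots,\Psi_k^{1/2},\dots,0]$. Then $O_kO_k^\top=I$. As $\Psi_k\Pi_k=0$, we have $\sum_kO_k^\top e_k\simeq0$.

Condition on $(M,T)$. Then $e_k$ is a smooth, centered, square-integrable gradient field of $Z_k$. Its normalized Hermite coefficient of degree $i\ge1$ is therefore a symmetric tensor $\mathsf t_{k,i}$ of order $i+1$ over $\mathbb R^{r_k}\otimes\mathbb R^n$. The corresponding coefficient of $O_k^\top e_k$, as a function of $\xi$, is $(O_k^\top)^{\otimes(i+1)}\mathsf t_{k,i}$.

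Let $\mathsf t_{k,i}'$ be obtained by applying $\Pi_k$ to the first two factors. By symmetry and Parseval's identity,
$$\sum_i\|\mathsf t_{k,i}-\mathsf t_{k,i}'\|^2\le2\,\mathbb E\big[\|(I-\Pi_k)e_k\|^2\,\big|\,M,T\big].$$
The image of $\mathsf t'_{k,i}$ lies in $(\Gamma^{1/2}\mathcal A_k)^{\otimes2}\otimes\mathcal H_i$, where the Hilbert space $\mathcal H_i$ does not depend on $k$. By nondegeneracy,
$$\sum_k\|\mathsf t_{k,i}'\|^2\le\kappa\Big\|\sum_k(O_k^\top)^{\otimes(i+1)}\mathsf t_{k,i}'\Big\|^2,$$
with $\kappa$ independent of $i$ and $n$. Summing over $i$ and averaging gives $e_k\simeq0$.

Thus $\theta_k\simeq b_k-J_kZ_k$ with $b_k=\Pi_k\mathbb E[\theta_k|M,T]$. Inserting this into (21) and (22) gives $[1_Eb_j,b_k]-\Pr[E]B_{jk}\to0$ for all $j,k$ and all events $E$ as above. Take for $E$ the event that a given entry of $\frac1nb_jb_k^\top$ exceeds its limit, and then its complement. This proves convergence in $L^1$. ∎

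#### 5) One threshold for each user

Define $G_k$ by (10), with the $b_k$ of Lemma 3.

**Lemma 4.** *Let the event $E$ and the sets $\mathcal B_k\subseteq\mathcal Z_k$ be determined by $(M,T)$, with $\liminf\Pr[E]>0$ and $\gamma(\mathcal B_k)\ge\eta$. Let $\hat Z_k$ be standard Gaussian conditioned on $\mathcal B_k$. Then*
$$\sum_k\mu_k\ln\mathsf M_k\le n\mathsf C_\mu+\sum_k\mu_k\,\mathbb E[G_k(\hat Z_k)\,|\,E]+o(\sqrt n).$$

*Proof.* Fix $\tau>0$ and put $\delta=\tau/\sqrt n$. Fix $k\in\mathcal K_a$, drop the index $k$ from signals and matrices, and keep the notation $\mathcal U,\bar T$.

We first record three estimates under the unconditioned law. By (F1) and Lemma 3,
$$\varrho^\delta\simeq b-JZ-\Theta^{-1}(Y-H\bar T).\tag{23}$$
The identities of part 1 and (F1) give
$$D\big(P_{Y|Y^\delta,\mathcal U,M_k}\,\big\|\,\mathcal N(Y^\delta+\delta\varrho^\delta,\delta I)\big)=n\big(g_k(\delta)-g_k(0)-\delta g_k'(\delta)\big)=o(\sqrt n).\tag{24}$$
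The third estimate is
$$\hat T:=\mathbb E[H\bar T\,|\,Y^\delta,W_{a-1}]\simeq H\bar T.\tag{25}$$
To prove it, let $\mathcal U'$ be a conditionally independent copy of $\mathcal U$ given $(Y^\delta,W_{a-1})$. Then $I(Y^\delta;\mathcal U'|\mathcal U)\le I(Y^\delta;\mathcal U|W_{a-1})=o(n)$. Since $d_k(\delta)=o(n)$, (F3) gives $\mathbb E[Y^\delta|\mathcal U,\mathcal U']\simeq H\bar T$. By symmetry, the same holds for the copy $H\bar T'$. So $H\bar T\simeq H\bar T'$, which implies (25).

From now on, condition on $E$, and keep the functions $\varrho^\delta$ and $\hat T$ fixed. Talagrand's inequality $W_2^2(\pi,\gamma)\le2D(\pi\|\gamma)$ [21] lets us couple $Z$ and $\hat Z$, given $(M,T)$, so that
$$w=\hat Z-Z,\qquad\mathbb E\|w\|^2\le2\ln(1/\eta).$$
Take the increment $Y^\delta-Y$ independent of this coupling, and put $\hat Y=Y+w$ and $\hat Y^\delta=Y^\delta+w$.

The law of $(M,T,\hat Y,\hat Y^\delta)$ has density at most $\kappa=1/(\eta\Pr[E])$ with respect to the unconditioned law of $(M,T,Y,Y^\delta)$. Hence (23) also holds for the hatted variables.

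Let $\pi$ be the conditional law of $\hat Y$ given $(\hat Y^\delta,\mathcal U,M_k)$. It is supported on $\phi_k^{-1}(M_k)$. Define
$$\mathsf g=\mathcal N\big(\hat Y^\delta+\delta\varrho^\delta(\hat Y^\delta),\delta I\big),\qquad\mathsf k=\mathcal N\big(Y^\delta-\delta\Theta^{-1}(Y^\delta-\hat T),\delta I\big).$$
The positive part of a log-likelihood ratio has mean at most the divergence plus one. So (24) and the density bound give
$$\mathbb ED(\pi\|\mathsf g)\le\ln\kappa+\kappa\big(1+o(\sqrt n)\big)=o(\sqrt n).$$

The measure $\mathsf k$ depends only on $(Y^\delta,W_{a-1})$, and the decoding sets form a partition. Gibbs' inequality and the support of $\pi$ therefore give
$$H(M_k|Y^\delta,W_{a-1})\le-\mathbb E\ln\mathsf k\big(\phi_k^{-1}(M_k)\big)\le\mathbb ED(\pi\|\mathsf k).$$
Let $v$ be the mean of $\mathsf g$ minus that of $\mathsf k$. By (F3),
$$D(\pi\|\mathsf k)\le\Big(\sqrt{D(\pi\|\mathsf g)}+\|v\|/\sqrt{2\delta}\Big)^2.$$
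By (23), (25) and $\delta^2n=\tau^2$, we have $v=w+\delta(b-JZ)+v'$ with $\mathbb E\|v'\|^2=o(1)$. Furthermore, $\mathbb E\|b-JZ\|^2=n\operatorname{tr}J+o(n)$ by Lemma 3, $\mathbb EG_k(Z)=0$, and
$$\langle w,b-JZ\rangle=G_k(\hat Z)-G_k(Z)+\tfrac12\langle w,Jw\rangle.$$
Expanding $\mathbb E\|v\|^2/(2\delta)$ yields
$$H(M_k|Y_k^\delta,W_{a-1})\le\frac{n\delta}2\operatorname{tr}J_k+\mathbb EG_k(\hat Z_k)+\frac{\sqrt n}\tau\ln\frac1\eta+o(\sqrt n).$$

Insert this and (7) into (16), with $s=\delta$, all under the law conditioned on $E$. Since $\sum_k\mu_k\operatorname{tr}J_k=\lambda\mathsf P$, the terms proportional to $n\delta$ cancel up to $O(1)$. Let $n\to\infty$ and then $\tau\to\infty$. ∎

#### 6) Completion of the proof

For active $k$, the variable $G_k(Z_k)$ has a continuous law given $(M,T)$. So we can choose $c_k=c_k(M,T)$ such that
$$\mathcal B_k=\mathcal Z_k\cap\{G_k\le\sqrt n\,c_k\}$$
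has Gaussian measure $\eta$. For inactive $k$, take $\mathcal B_k=\mathcal Z_k$ and $c_k=0$.

Let $E=\{\sum_k\mu_kc_k<-(\beta-\alpha)\}$. If $\Pr[E]$ did not tend to zero, Lemma 4 would contradict (15). Hence $\Pr[E]\to0$.

Now return to the actual noise. Except with probability $K\eta$, success implies $G_k(Z_k)>\sqrt n\,c_k$ for all active $k$. By Lemma 3, the $b_k$ satisfy (10) in probability. Outside $E$, the normal approximation after (10) and the symmetry of $\mathsf G$ bound the probability of these inequalities by $\pi_0+o(1)$. The success probability is thus at most $\pi_0+K\eta+o(1)<1-\epsilon$, a contradiction. ∎

### C. Proof of Theorem 2

*1) Auxiliary variables.* Write $J_k=\Phi_k^\top\Phi_k$ with $\Phi_k$ of full row rank. We construct single-letter Gaussian variables, starting from $\Xi_1\sim\mathcal N(0,\Omega_1)$. At stage $a$, the conditional covariance of $\Xi_a$ given the earlier auxiliaries is $\Omega_a$. Put
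$$U_k=\Phi_kH_k\Xi_a+\xi_k,\qquad k\in\mathcal K_a\text{ active},$$
with fresh standard Gaussian $\xi_k$. By (4), the conditional covariance drops to $\Omega_a'=\Omega_{a+1}+(\Gamma_a-\Gamma_{a+1})$. Using fresh randomness, split $\Xi_a=\Xi_{a+1}+\omega_a$, where $\omega_a\sim\mathcal N(0,\Gamma_a-\Gamma_{a+1})$ is independent of $\Xi_{a+1}$ and of the auxiliaries so far.

At the end, $X=\Xi_{q+1}$ is a linear function of $U=(U_k)$, with covariance $S_0$. The $\omega_a$ are independent of each other and of $U$. Adding the $N_k$ gives (6).

Since $\Phi_kN_k=0$, we have $U_k=\Phi_kY_k+\xi_k$ with $\xi_k$ independent of $Y_k$. Put $b_k=\Phi_k^\top(U_k-\Phi_kH_kX)$. Then $\Phi_k^\top\xi_k=b_k-J_kZ_k$, and $b$ is independent of $Z$. Hence $\operatorname{Cov}(b_j,b_k)=B_{jk}$.

Let $\Lambda\succ0$ be the covariance of $U$, and put $f(\mathcal S)=\frac12\ln\det\Lambda_{\mathcal S}$. This function is submodular, and the chain rule gives (11).

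*2) Encoding.* Let $\mathcal T=\{u:n\Lambda-I\preceq uu^\top\preceq n\Lambda\}$. By the Wishart density, $\mathcal T$ has probability at least $n^{-\kappa}$ under $\mathcal N(0,\Lambda)$, for some constant $\kappa$.

Choose $\alpha>0$ such that lowering each active $c_k$ by $2\alpha$ keeps $\Pr[\mathsf G\le c]$ above $1-\epsilon$. Put $\mathsf T_k=nf(\{k\})-\sqrt n(c_k-\alpha)$. Give each message of user $k$ a bin of $\mathsf B_k=\lfloor e^{\mathsf T_k}/\mathsf M_k\rfloor$ independent $\mathcal N(0,\Lambda_{kk})$ codewords.

The encoder looks in the product of the selected bins for a tuple $u\in\mathcal T$. It sends the corresponding $X$, or zero if there is none. The power constraint holds because $\operatorname{tr}S_0=\mathsf P$.

Put $\mathsf I(\mathcal S)=\sum_{k\in\mathcal S}f(\{k\})-f(\mathcal S)$, and let $\mathsf I$ be its value on the set of all active users. On $\mathcal T$, the ratio of the joint density of $u_{\mathcal S}$ to the product of its marginals is $e^{n\mathsf I(\mathcal S)+O(1)}$. So a tuple of independent codewords lies in $\mathcal T$ with probability at least $n^{-\kappa}e^{-n\mathsf I-O(1)}$. Given its coordinates in $\mathcal S$, that probability is at most $e^{-n\mathsf I+n\mathsf I(\mathcal S)+O(1)}$.

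As in the second-moment covering argument [16], Chebyshev's inequality bounds the probability of encoding failure by
$$O(n^\kappa)\sum_{\mathcal S\ne\emptyset}\frac{e^{n\mathsf I(\mathcal S)}}{\prod_{k\in\mathcal S}\mathsf B_k}.$$
By (12), this is $O(n^\kappa e^{-\alpha\sqrt n})$.

*3) Decoding.* User $k$ looks for the unique bin containing a codeword whose information density
$$\imath_k(u_k;y_k)=nf(\{k\})+\tfrac12\langle u_k,\Lambda_{kk}^{-1}u_k\rangle-\tfrac12\|u_k-\Phi_ky_k\|^2$$
exceeds $\mathsf T_k+\ln n$. Codewords in wrong bins are independent of $Y_k$. By Markov's inequality, the probability that any of them passes is at most $1/n$.

For the selected $u\in\mathcal T$, we have $\imath_k=nf(\{k\})+G_k(Z_k)+O(1)$, and (10) holds uniformly. By the normal approximation, all true codewords pass with limiting probability above $1-\epsilon$. Some realization of the codebook therefore has error probability at most $\epsilon$. ∎

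### D. Proof of Proposition 1

By strict concavity, all maximizers share the $A_a$. The identity $\mathsf P=\sum_a\operatorname{tr}[(A_a-A_{a-1})\Gamma_a]$ shows that they also share $\lambda$, and hence $\Gamma_a$ and $\Psi_k$. So nondegeneracy holds if, within each class, the relations
$$\sum_kH_k^\top\Delta_kH_k=0,\qquad\Psi_k\Delta_k=\Delta_k\Psi_k=0\tag{26}$$
force all $\Delta_k=0$. Note that $\Delta_k=H_k\Gamma_a(H_k^\top\Delta_kH_k)\Gamma_aH_k^\top$.

*Part 2.* With independent row spaces, each summand in (26) vanishes, and so does each $\Delta_k$. Stacking segments preserves this independence.

*Part 3.* Let the channel vectors be $v_k\in\mathbb R^t$. Flipping the sign of one segment preserves (2), so $\Gamma_a$ is block diagonal, with blocks $\Gamma_{a,i}$. A nontrivial solution of (26) gives a linear dependence among the $v_kv_k^\top$ of users with $v_k^\top\Gamma_{a,i}v_k=1$, for some segment $i$.

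Take a minimal such dependence $\sum_kc_kv_kv_k^\top=0$. The trace against $\Gamma_{a,i}$ gives $\sum_kc_k=0$. For fixed directions, each minimal dependence is unique up to scale, so this is a nontrivial linear equation in the $\|v_k\|^{-2}$. It holds only on a null set. For $t=1$, it says that two gains are equal.

*Part 1.* The value $\mathsf C_\mu$ is locally Lipschitz in $H$, hence differentiable almost everywhere. At such a point, its gradient in $H_k$ equals $\lambda D_kH_k\Gamma_a$ for every maximizer. Since $D_k=D_kH_k\Gamma_aH_k^\top$, the maximizer is unique. By (5), the symmetric squares of the $\mathcal A_k$ are then independent within each class. It remains to treat the alternating squares.

Fix dimensions $\rho_k$, and let $\mathcal G$ be the corresponding product of Grassmannians. Let $\mathcal G'\subseteq\mathcal G$ be the semialgebraic set where the symmetric squares are independent but the alternating squares are not. We claim that $\dim\mathcal G'<\dim\mathcal G$.

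Suppose not. Consider the pairs consisting of a point of $\mathcal G'$ and an alternating form on $\mathbb R^t$ that vanishes on every $\mathcal A_k$. They form a set of dimension greater than
$$N_0=\dim\mathcal G+\binom t2-\sum_k\binom{\rho_k}2.$$
Stratify this set by the dimension $d$ of the kernel of the form and the dimensions $i_k$ of its intersections with the $\mathcal A_k$. Put $j_k=\rho_k-i_k$. The image of $\mathcal A_k$ in the quotient by the kernel is isotropic, so $2j_k\le t-d$.

The forms of nullity $d$ have dimension $\binom t2-\binom d2$. Given the form, the admissible $\mathcal A_k$ have codimension
$$i_k(t-d-j_k)+\binom{j_k}2\ge\binom{\rho_k}2-\binom{i_k}2$$
in their Grassmannian. So the stratum has dimension at most $N_0+\sum_k\binom{i_k}2-\binom d2$.

Independence of the symmetric squares inside the kernel gives $\sum_k\binom{i_k+1}2\le\binom{d+1}2$. This implies $\sum_k\binom{i_k}2\le\binom d2$, by subtraction if $\sum_ki_k\ge d$ and by superadditivity otherwise. Every stratum thus has dimension at most $N_0$, which proves the claim.

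Finally, the matrices $F_k=H_k^\top D_kH_k$ determine $\lambda$ and the $\Gamma_a$. By (3), $H_k^\top H_k\Gamma_aw=w$ for all $w\in\mathcal A_k$. In an orthonormal basis adapted to $\Gamma_a^{1/2}\mathcal A_k$, this says that $\rho_k$ columns of $H_k\Gamma_a^{1/2}$ are orthonormal and orthogonal to the others. That condition has codimension $\binom{\rho_k+1}2+\rho_k(t-\rho_k)$, which is exactly the dimension of the manifold of positive semidefinite $F_k$ of rank $\rho_k$.

A semialgebraic set of tuples $(F_k)$ of positive codimension therefore arises only from a null set of channels. Applying this to the tuples whose ranges lie in $\mathcal G'$ for some class completes the proof. ∎
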